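# THE LEAST ORDER OF A SMITH-TYPE PREDICTOR FOR NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

The modified Smith predictor of Pyrkin and Kalinin compensates any input delay $D$ in a linear plant of order $n$ with $2n$ integrators. This paper determines how far that property extends to nonlinear plants. It considers all predictors built from integrators, delay elements of length $D$ and continuous resets at prescribed times, and requires convergence for every input and every initial state of the plant. For plants with Lipschitz constant $a$ in the maximum norm, the least number of integrators is in the worst case of exact order $e^{naD}$ as $D\to\infty$. For a scalar globally Lipschitz plant with additive input, this number is bounded in $D$ if and only if the nonlinearity is nonincreasing, affine or sinusoidal. For the inverted pendulum it grows at least quadratically.

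**Keywords:** input delay, Smith predictor, resetting, nonlinear systems, lower bounds.

## Introduction

The Smith predictor [1] removes a delay from a control loop by running a model of the plant beside the plant. It needs only integrators and a copy of the delay, and its error does not depend on the applied input, but the plant must be stable. Predictors with distributed delay [2, 3] removed this restriction and were later extended to nonlinear systems [4]. They process the whole input history over the delay interval at every instant.

Resetting the model made it possible to treat unstable linear plants with integrators and pointwise delays again [5, 6]. Pyrkin and Kalinin [7] obtained a particularly economical scheme. It has $2n$ integrators however long the delay is, and all its delay elements have length $D$. They propose nonlinear systems as a direction for generalization.

For globally Lipschitz plants, the established dynamic predictors are chains [8–10]. The number $m$ of model copies grows linearly with $D$, and the copies use shorter delays $D/m$. These results are sufficient conditions for particular structures. They do not say whether a nonlinear correction with resets could keep the order bounded, as it does in [7].

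The present paper shows that in general it cannot. Let $N(D)$ be the least order of a predictor that has only the delay $D$, has continuous resets at prescribed times, and converges for all inputs and initial states of the plant. The results are as follows.

- Every plant with Lipschitz constant $a$ in the maximum norm has $N(D)\le n(\lfloor e^{aD}\rfloor+1)^n$. One smooth plant with $n$ inputs has $N(D)\ge\lfloor e^{aD}/130\rfloor^n-1$ for all $D$ (Proposition 1).
- For a scalar plant $\dot x=f(x)+u(t-D)$ with globally Lipschitz $f$, either $N(D)\le6$ for all $D$ or $N(D)\to\infty$. The first case occurs exactly for nonincreasing, affine and sinusoidal $f$ (Proposition 2).
- The nonlinearity $f(x)=\max\{x,0\}$ already gives $N(D)>e^{D/2}/36-1$. The inverted pendulum gives $N(D)\ge cD^2$ for large $D$ (Examples 1 and 2).

Topological lower bounds on continuous memory are known in approximation theory [11] and for online convolution [12]. The additional difficulty here is that the predictor sees every input a second time, $D$ seconds later, and only has to converge eventually. An ambiguity must therefore be renewed forever, each time before the preceding one is resolved. Keeping an algorithm one step behind is an idea familiar from pointer chasing [13]. The topological tool, Lemma 3, is a variant of the Lebesgue and Hex theorems [14, 15].

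## Problem statement

Consider the plant
$$\dot x(t)=f(x(t))+Bu(t-D),\qquad |f(x)-f(x')|\le a|x-x'|,\tag{1}$$
with measured state $x\in\mathbb R^n$. Here $|\cdot|$ is the maximum norm, and we write $\Omega_r=[-r,r]^n$. Inputs are piecewise continuous and right-continuous on $[-D,\infty)$. The initial state of the plant consists of $x(0)$ and the input on $[-D,0)$, and both are arbitrary.

The signal to be predicted, $y(t)=x(t+D)$, satisfies
$$\dot y=f(y)+Bu(t).\tag{2}$$
For an input $v$ on a finite interval, $\Phi_v$ denotes the transition map of (2) over that interval.

A *Smith-type predictor of order $N$* is a system with right-continuous state $q(t)\in\mathbb R^N$, $t\ge0$, of the form
$$\dot q=F(t,q,u(t),h(t)),\qquad q(T_k)=R_k(q(T_k-),h(T_k)),\qquad p=G(t,q,h(t)),\tag{3}$$
$$h(t)=\big(x(t),\,x(t-D),\,u(t-D),\,q(t-D)\big).$$
The reset times $T_k>0$ are prescribed and have no finite accumulation point. The map $F$ is continuous and is Lipschitz in $q$ on compact sets, the maps $R_k$ are continuous, and $G$ is arbitrary. The value $q(0)$ and the initial contents of the delay elements for $x$ and $q$ are fixed. Solutions are assumed to exist for all $t\ge0$. All these data may depend on $f$, $B$ and $D$.

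The predictor *converges* if $p(t)-y(t)\to0$ for every $x(0)$ and every input. The problem is to estimate the least order $N(D)$ of a convergent predictor.

The scheme of [7] has the form (3) with $q=(\psi,\varepsilon)$ and $p=x+\psi$, in the notation of that paper. Its error equations do not contain $u$, so it converges in this sense and gives $N(D)\le2n$ for linear plants.

Convergence for every input is what allows a predictor to be used in a loop $u=k(p)+r$ with an arbitrary reference, since any input arises from $r=u-k(p)$. Stabilization alone is a weaker requirement, and the lower bounds below do not apply to it. By (2), they do apply to observers of the form (3) with a delayed state measurement.

## Design of predictors with resets

The measurement $x(mD)=y((m-1)D)$ reveals where a model should have been started $D$ seconds earlier. For a linear plant, one run of the model can then be corrected by superposition. For a general plant, we run the model from a grid of initial states and interpolate. The shrinking grid follows the idea of entropy-based estimators [16], and the interpolation is McShane's [17].

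**Lemma 1.** Suppose that any two solutions of (2) with the same input satisfy $|y(t)-y'(t)|\le\Lambda|y(s)-y'(s)|$ for $0\le t-s\le D$. Then $N(D)\le n(\lfloor\Lambda\rfloor+1)^n$. One can always take $\Lambda=e^{aD}$.

**Proof of the lemma.** Put $K=\lfloor\Lambda\rfloor+1$, and let $\zeta_1,\dots,\zeta_{K^n}$ be the centres of the $K^n$ equal subcubes of $\Omega_1$. Run $K^n$ copies $q_j$ of (2), and set $p=q_1$.

At time $mD$, $m\ge1$, the numbers $d_j=|x(mD)-q_j(mD-D)|$ are available, and $|y(mD)-q_j(mD-)|\le\Lambda d_j$. Define, coordinate by coordinate,
$$c_m=\tfrac12\Big[\max_j\big(q_j(mD-)-\Lambda d_j\big)+\min_j\big(q_j(mD-)+\Lambda d_j\big)\Big],$$
and put $r_m=\Lambda\min_jd_j$. Then $|y(mD)-c_m|\le r_m$.

Apply the continuous reset $q_j(mD)=c_m+r_m\zeta_j$. One of these points is within $r_m/K$ of $y(mD)$, so $r_{m+1}\le(\Lambda/K)r_m$. On $[mD,mD+D)$ we have $|p-y|\le2\Lambda r_m$, which tends to zero exponentially. The last assertion is Gronwall's inequality. ∎

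Call $f$ *sinusoidal* if $f(x)=c_0+c_1\sin(\omega x+\varphi)$. Such a plant reduces to a Riccati equation and inherits its classical superposition rule; see [18].

**Lemma 2.** Let $n=1$ and $B=1$. If $f$ is nonincreasing, affine or sinusoidal, then $N(D)\le6$ for all $D$.

**Proof of the lemma.** For nonincreasing $f$, use Lemma 1 with $\Lambda=1$.

In the other cases, run two copies $\ell,p$ of (2). Let $\Phi$ be the transition map over $[mD-D,mD]$, and use the resets
$$\ell(mD)=0,\qquad p(mD)=\ell(mD-)+\int_0^{x(mD)}\Phi'(\eta)\,d\eta .$$
Then $p=y$ for $t\ge2D$. It remains to compute $\Phi'$. If $f$ is affine with slope $\alpha$, then $\Phi'=e^{\alpha D}$.

For a nonconstant sinusoid, affine changes of the state and input give $\dot y=\alpha\sin y+v$. Add four integrators
$$\dot Z=\frac12\begin{pmatrix}-\alpha&-v\\ v&\alpha\end{pmatrix}Z,\qquad Z(mD)=I .$$
Twice the polar angle of any nonzero vector solution of this linear system solves $\dot y=\alpha\sin y+v$. Since $\det Z=1$,
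$$1/\Phi'(\eta)=\big\|Z(mD-)\,(\cos\tfrac\eta2,\ \sin\tfrac\eta2)^\top\big\|_2^2\ge e^{-|\alpha|D}.$$
Replacing the squared norm by its maximum with $e^{-|\alpha|D}$ makes the reset continuous for all $Z$. ∎

## Main result

The first lemma says that $N$ real numbers cannot continuously retain even partial information about each of $N+1$ independent quantities.

**Lemma 3.** Let $\Theta=\Omega_{2\rho}^{N+1}$. Let $Q:\Theta\to\mathbb R^N$ and $E_0,\dots,E_N:\Theta\to\mathbb R^n$ be continuous, with $|E_i(\theta)-\theta_i|\le\rho$. Then $E_i(Q^{-1}(q))\supset\Omega_\rho$ for some $i$ and some $q$.

**Proof of the lemma.** Suppose not. For each $q\in Q(\Theta)$ and each $i$, choose $b\in\Omega_\rho\setminus E_i(Q^{-1}(q))$. The compact set $Q(E_i^{-1}(b))$ does not contain $q$. Hence $q$ has a neighbourhood $U$ such that $E_i(Q^{-1}(U))\not\supset\Omega_\rho$ for all $i$. By compactness, there is $\delta>0$ such that the same holds for every set $U$ of diameter at most $\delta$.

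Put $\eta=1/(2N+2)$. For $i=0,\dots,N$, give colour $i$ to the closed cubes
$$\delta\Big(k+\tfrac{i}{N+1}(1,\dots,1)+[\eta,1-\eta]^N\Big),\qquad k\in\mathbb Z^N .$$
Cubes of the same colour are disjoint. Each of the $N$ coordinates of a point excludes at most one colour, so the cubes cover $\mathbb R^N$.

For each cube $U$ of colour $i$ that meets $Q(\Theta)$, choose $b_U\in\Omega_\rho\setminus E_i(Q^{-1}(U))$. By Tietze's theorem, there is a continuous map $\beta_i:\mathbb R^N\to\Omega_\rho$ equal to $b_U$ on each such cube. The map
$$\theta\mapsto\big(\theta_i-E_i(\theta)+\beta_i(Q(\theta))\big)_{i=0}^N$$
sends $\Theta$ into itself, so it has a fixed point by Brouwer's theorem. At that point $E_i(\theta)=\beta_i(Q(\theta))$ for all $i$. But $Q(\theta)$ lies in a cube $U$ of some colour $i$. Thus $E_i(\theta)=b_U$, contrary to the choice of $b_U$. ∎

We now describe the inputs that defeat a predictor. A *cycle of size $M$* consists of distinct points $y_1,\dots,y_M$, points $z_1,\dots,z_M$, numbers $\tau,\sigma,\rho>0$, and two families of inputs.

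**(W) Writing.** Inputs $v_\theta$ on $[0,\tau)$, indexed by $\theta\in\Omega_{2\rho}^M$, are uniformly bounded, depend continuously on $\theta$ in $L^1$, and satisfy
$$|\Phi_{v_\theta}(y_i)-z_i-\theta_i|\le\rho\quad\text{for all }i\text{ and }\theta .$$

**(S) Stretching.** Inputs $w_1,\dots,w_M$ on $[0,\sigma)$ satisfy
$$\Phi_{w_i}(z_i+\Omega_\rho)\supset\{y_1,\dots,y_M\}\quad\text{for all }i.$$

Writing gives an independent small displacement to each of $M$ possible states. A predictor that does not yet know the true state cannot retain all these displacements. Stretching turns a lost displacement into $M$ possible states again.

**Lemma 4.** Suppose there is a cycle of size $M$ with $2\tau+\sigma<D$. Let $\epsilon>0$ be such that every point of $\mathbb R^n$ is at distance at least $\epsilon$ from at least $N+1$ of the $y_i$. Then for every predictor of order $N$ there are $x(0)$ and an input such that
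$$|p(s_m)-y(s_m)|\ge\epsilon,\qquad s_m=m(\tau+\sigma)-\tau,\qquad m=1,2,\dots$$
The input is zero before $s_0=-\tau$ and then alternates writing and stretching blocks. Each $y(s_m)$, $m\ge0$, is one of the $y_i$.

In particular, a cycle of size $M$ with $2\tau+\sigma<D$ implies $N(D)\ge M-1$.

**Proof of the lemma.** Put $W_m=[s_m,s_m+\tau)$. We maintain the following property for $m\ge1$.

*The state $x(0)$ and the input on $[-D,s_m)\setminus W_{m-1}$ are fixed. There are $M$ candidate writing blocks on $W_{m-1}$. The $j$th gives $y(s_m)=y_j$, and all give the same $q(s_{m-1}+\tau)$.*

For $m=1$, put $u=0$ before $s_0$ and choose $x(0)$ so that $y(s_0)=y_1$. Lemma 3 with $N=0$ shows that the points $\Phi_{v_\theta}(y_1)$ cover $z_1+\Omega_\rho$. Apply $w_1$ on $[0,\sigma)$. Then (S) supplies the candidates, and $q(s_0+\tau)=q(0)$ is the same for all of them.

Assume the property for $m$. For $t\le s_m+\tau$ we have $t-D<s_{m-1}$. Since $x(t)=y(t-D)$, the whole signal $h(t)$ is determined for these $t$ by data already fixed. This has two consequences.

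1. The value $p(s_m)$ depends neither on the candidate nor on the input on $W_m$.
2. If $v_\theta$ is applied on $W_m$, then $Q(\theta)=q(s_m+\tau)$ does not depend on the candidate.

The map $Q$ is continuous, by continuous dependence of solutions on the input and continuity of the finitely many resets involved.

Choose $N+1$ indices $i$ with $|y_i-p(s_m)|\ge\epsilon$, and set the other components of $\theta$ to zero. Apply Lemma 3 to $Q$ and to $E_i(\theta)=\Phi_{v_\theta}(y_i)-z_i$. It gives one of the chosen indices $i$ and a value $q^*$ such that
$$\{\Phi_{v_\theta}(y_i):Q(\theta)=q^*\}\supset z_i+\Omega_\rho .\tag{4}$$

Fix the $i$th candidate on $W_{m-1}$. The error at $s_m$ is then at least $\epsilon$, whatever is done later. Apply $w_i$ on $[s_m+\tau,s_{m+1})$. By (4) and (S), for each $j$ there is $\theta$ with $Q(\theta)=q^*$ that gives $y(s_{m+1})=y_j$. These are the new candidates.

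No fixed part of the input is ever changed, so the induction defines one input on $[-D,\infty)$.

For the last assertion, let $N\le M-2$ and take $\epsilon$ equal to half the least distance between the $y_i$. ∎

The same proof applies if the predictor has finitely many additional delay elements, all of length at least $d$, where $d\le D$. All lower bounds below then hold with $d$ in place of $D$.

**Proposition 1.** Every plant (1) satisfies $N(D)\le n(\lfloor e^{aD}\rfloor+1)^n$. For every $n\ge1$ and $a>0$ there is a bounded $C^\infty$ map $f$ with Lipschitz constant $a$ and $f(0)=0$ such that, with $B=I$,
$$N(D)\ge\lfloor e^{aD}/130\rfloor^{\,n}-1\qquad\text{for all }D>0 .$$

**Proof of the proposition.** The upper bound is Lemma 1. For the lower bound, rescale time and input so that $a=1$.

*The plant.* Clip each coordinate of $\xi\in\mathbb R^n$ to the interval with endpoints $\pm\max\{4-|\xi|,0\}$. Convolve the resulting map with an even smooth probability density supported in $\Omega_1$. This gives a smooth 1-Lipschitz map $f_0$ with $|f_0|\le2$, equal to $\xi$ on $\Omega_1$ and zero outside $\Omega_5$.

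Fix a smooth 2-Lipschitz function $\chi:\mathbb R^n\to[0,1]$ that equals 1 on $\Omega_{1/3}$ and is supported in the interior of $\Omega_1$. For an integer $K\ge1$, put $M=K^n$ and let $\zeta_1,\dots,\zeta_M$ be the centres of the equal subcubes of $\Omega_1$. For each sign array $s=(s_1,\dots,s_M)$ with $s_i\in\{-1,1\}^n$, define
$$f_{K,s}(\xi)=\frac1{4K}\sum_{i=1}^M s_i\,\chi\big(K(\xi-\zeta_i)\big).$$
Assign to the countably many pairs $(K,s)$ distinct centres $c_{K,s}$ among the points $(10j,0,\dots,0)$, $j\ge1$. Set
$$f(x)=f_0(x)+\sum_{K,s}f_{K,s}(x-c_{K,s}).$$
All the supports are disjoint and the sum is locally finite. Hence $f$ is smooth and 1-Lipschitz, and $|f|\le2$.

*Writing.* Fix $K$ and put $y_i=z_i=\zeta_i$ and $\rho=1/(8K)$. For $\theta\in\Omega_{2\rho}^M$, the weights
$$\lambda_s(\theta)=\prod_{i=1}^M\prod_{k=1}^n\frac{1+4Ks_{ik}\theta_{ik}}2$$
are nonnegative and satisfy $\sum_s\lambda_s=1$ and $\sum_s\lambda_ss_i/(4K)=\theta_i$.

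Let the path $c_\theta(t)$ start at 0, visit the centres $c_{K,s}$ in a fixed order, rest at each for time $\lambda_s(\theta)$, and return to 0. Its moves are linear and have fixed positive durations with sum $\eta=1/(25K)$. Put $\tau=1+\eta$ and $v_\theta=\dot c_\theta$. This family is uniformly bounded and continuous in $L^1$.

For the solution starting at $\zeta_i$, the difference $\xi=y-c_\theta$ satisfies $\dot\xi=f(\xi+c_\theta)$. As long as $|\xi-\zeta_i|\le1/(3K)$, its velocity during the rest at $c_{K,s}$ is $s_i/(4K)$. The moves contribute a displacement of at most $2\eta$. Since $1/(4K)+2\eta<1/(3K)$, the solution $\xi$ never leaves this neighbourhood. Therefore
$$|\Phi_{v_\theta}(\zeta_i)-\zeta_i-\theta_i|\le2\eta\le\rho .$$

*Stretching.* Take $w_i\equiv-\zeta_i$ and $\sigma=\ln(16K)$. The curve $\zeta_i+e^{t-\sigma}(\zeta_j-\zeta_i)$, $0\le t\le\sigma$, stays in $\Omega_1$ and so solves (2). It starts in $\zeta_i+\Omega_\rho$ and ends at $\zeta_j$.

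We have a cycle of size $K^n$ with $2\tau+\sigma\le2.08+\ln(16K)<\ln(130K)$. Apply Lemma 4 with $K=\lfloor e^D/130\rfloor$. If this integer is zero, there is nothing to prove. ∎

For scalar plants, Lemma 2 lists every case in which the order stays bounded.

**Proposition 2.** Let $n=1$ and $B=1$, and let $f$ be globally Lipschitz. If $f$ is nonincreasing, affine or sinusoidal, then $N(D)\le6$ for all $D$. Otherwise $N(D)\to\infty$ as $D\to\infty$.

**Proof of the proposition.** The first assertion is Lemma 2. Suppose that $f$ is of none of the three types and that $N(D)$ does not tend to infinity. By Lemma 4, there is $M\ge2$ for which no cycle of size $M$ exists. We derive a contradiction in four steps.

*Step 1: stretching is always possible.* Choose $x_-<x_+$ with $f(x_-)<f(x_+)$. Let $x_*$ be the last point of $[x_-,x_+]$ at which $f=f(x_-)$. Then $f>f(x_*)$ on $(x_*,x_+]$. Put $\delta=(x_+-x_*)/2$.

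Let a closed interval $J$ of length $\delta$, points $z_i$ and a number $\rho>0$ be given. Any state can be steered to any other in any time, by taking $u=\dot y-f(y)$ along a linear path. Form $w_i$ from three pieces.

1. Steer $z_i$ to $x_*$ in unit time. The image of $z_i+\Omega_\rho$ then contains $[x_*,x_*+\rho e^{-a}]$.
2. Hold $u=-f(x_*)$ until the image of this last interval contains $[x_*,x_+]$.
3. Steer $x_*$ to the left end of $J$ in time $(\ln2)/a$. Lengths shrink by a factor of at most 2, so the image contains $J$.

The total duration does not depend on $i$. Thus (S) can be satisfied whenever all $y_i$ lie in $J$.

*Step 2: a criterion for writing.* Take $c>\max_J|f|$. Let $\gamma:[0,L]\to J$ be the solution of $\dot\gamma=f(\gamma)+c$ that traverses $J$. The function $g=1/\dot\gamma$ is positive and Lipschitz.

Suppose that $0<t_i<t_i+\tau<L$ and that the $M$ functions $g(t_i+\cdot)$ are linearly independent on $[0,\tau]$. Then there is a continuous function $\mu_\theta$, linear in $\theta$, such that
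$$\int_0^\tau\mu_\theta(t)\,g(t_i+t)\,dt=g(t_i+\tau)\,\theta_i,\qquad i=1,\dots,M.$$
For small $\theta$, the solution from $y_i=\gamma(t_i)$ under $v_\theta=c+\mu_\theta$ is $\gamma(t_i+t+r(t))$, where $\dot r=\mu_\theta\,g(t_i+t+r)$ and $r(0)=0$. Hence $r(\tau)=g(t_i+\tau)\theta_i+O(|\theta|^2)$, and
$$\Phi_{v_\theta}(y_i)=\gamma(t_i+\tau)+\theta_i+O(|\theta|^2).$$
This gives (W) for small $\rho$, and by Step 1 a cycle of size $M$. Consequently every such family of $M$ translates of $g$ is linearly dependent.

*Step 3: the form of $f$.* Take $t_i=i\kappa$ and $\tau=L-(M+1)\kappa$ with small $\kappa>0$. The dependence can be written as $P_\kappa(\Delta_\kappa)g=0$ on $[\kappa,L-M\kappa]$. Here $\Delta_\kappa$ is the forward difference quotient, and $P_\kappa$ is a polynomial of degree less than $M$ whose coefficient vector has norm one.

Let $\kappa\to0$ along a subsequence on which the coefficients converge. We obtain $P(d/dt)g=0$ in distributions on $(0,L)$, with $P\ne0$ and $\deg P<M$. Thus $g$ and $\gamma$ are real analytic, and so is $f=\dot\gamma\circ\gamma^{-1}-c$ inside $J$. Since $J$ was arbitrary, $f$ is analytic on $\mathbb R$.

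Now fix $J$ and define
$$V_0=1,\qquad V_{k+1}=(f+c)V_k'-f'V_k .\tag{5}$$
By induction, $g^{(k)}=\big(V_k/(f+c)\big)\circ\gamma$. Together with analyticity, this gives
$$V_0,\dots,V_{M-1}\ \text{ are linearly dependent on }\mathbb R\text{ for all large }c.\tag{6}$$

For $k\ge1$, the recursion (5) gives $c^{1-k}V_k\to-f^{(k)}$ pointwise as $c\to\infty$. Normalizing the relations in (6) and passing to a limit, we find that $1,f',\dots,f^{(M-1)}$ are linearly dependent. So $f'$ is an exponential polynomial. Being bounded on $\mathbb R$, it has only purely imaginary exponents and constant coefficients. Therefore
$$f(x)=\alpha x+\sum_\omega b_\omega e^{\mathrm i\omega x},$$
with finitely many real frequencies $\omega$. The trigonometric sum is nonconstant, because $f$ is not affine.

*Step 4: contradiction with (6).* Suppose $\alpha\ne0$. By (5), for $k\ge1$ the function $V_k$ is a polynomial in $x$ of degree $k-1$ whose coefficients are trigonometric sums. Its leading coefficient is $-\alpha^{k-1}f^{(k)}\not\equiv0$. Also $V_1=-f'$ is nonconstant. Hence all the $V_k$ are linearly independent.

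Suppose $\alpha=0$. Since $f$ is not sinusoidal, it has at least two positive frequencies. Let $\omega>\nu>0$ be the two largest. In $V_2=f'^2-(f+c)f''$, the terms of frequency $2\omega$ cancel. The top frequency is $\omega+\nu$, with coefficient $b_\omega b_\nu(\omega-\nu)^2\ne0$.

If $V_k$ has top frequency $\lambda>\omega$, then $V_{k+1}$ has top frequency $\lambda+\omega$, because the top coefficient is multiplied by $\mathrm ib_\omega(\lambda-\omega)\neq0$. The top frequencies of $V_0,V_1,V_2,\dots$ are thus $0,\omega,\omega+\nu,2\omega+\nu,\dots$, and again the $V_k$ are independent.

Both cases contradict (6). ∎

## Examples

**Example 1 (one corner).** Consider
$$\dot x(t)=\max\{x(t),0\}+u(t-D).$$
*If $N+1\le e^{D/2}/36$, then for every predictor of order $N$ there are $x(0)\in[-1,0]$ and an input with $|u|\le4$ such that $x$ is bounded and $\limsup_{t\to\infty}|p(t)-x(t+D)|\ge1/4$.*

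**Proof.** Put $M=2N+2$, $\tau=1$ and $\rho=1/(16M^2)$. Let
$$t_i=\frac{i-1}M,\qquad y_i=-t_i,\qquad z_i=e^{1-t_i}-1,\qquad m_i=e^{1-t_{i+1}}\big(e^{1/(2M)}-1\big)^2\ge\frac1{4M^2}.$$
Set $\kappa_i=(\theta_i-\theta_{i+1})/m_i$ with $\theta_{M+1}=0$, so that $|\kappa_i|\le1$. Let $v_\theta$ equal $1+\kappa_i$ on the first half of $[t_i,t_{i+1})$ and $1-\kappa_i$ on the second half.

This input is nonnegative and has mean 1 on each of these intervals. The solution from $y_i$ is therefore nonpositive before $t_i$, zero at $t_i$, and nonnegative afterwards. Hence
$$\Phi_{v_\theta}(y_i)=\int_{t_i}^1e^{1-t}v_\theta(t)\,dt=z_i+\sum_{j\ge i}\kappa_jm_j=z_i+\theta_i ,$$
which gives (W).

For (S), first apply $u=-z_i$ for time $\ln(1/\rho)$. This maps $[z_i,z_i+\rho]$ onto $[z_i,z_i+1]$. Next apply $u=-4$ until the left endpoint reaches $-1$, which takes at most $\ln\frac4{5-e}+\frac14<1$. Apply $u=0$ for the rest of that unit of time. Since $f$ is nondecreasing, lengths do not decrease, and the image contains $[-1,0]$.

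Thus $2\tau+\sigma=3+2\ln(8N+8)<D$, because $8e^{3/2}<36$. An open interval of length $1/2$ contains at most $N+1$ of the $y_i$. Lemma 4 applies with $\epsilon=1/4$. The state is bounded because the input is bounded and $y(s_m)\in[-1,0]$ for all $m$. ∎

The plant is positively homogeneous, so the cycle can be scaled down. Convergence therefore fails even for arbitrarily small inputs and initial states.

For $D=30$, a convergent Smith-type predictor for this plant needs more than 90,000 integrators. The scheme of [7] uses two for the plant $\dot x=x+u(t-D)$, which coincides with it for $x\ge0$. The chain of [10, Theorem 3.1], which has short delay elements, uses 121.

**Example 2 (inverted pendulum).** Consider
$$\dot x_1=x_2,\qquad\dot x_2=\sin x_1+u(t-D).$$
*There is $c>0$ such that $N(D)\ge cD^2$ for all sufficiently large $D$.*

**Proof.** The unforced system has the solution $\gamma(t)=(4\arctan e^t,\ 2\operatorname{sech}t)$, with $|\gamma(t)|\le4e^t$. Its variational equation $\ddot\delta=(1-2\operatorname{sech}^2t)\,\delta$ has the solutions
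$$\phi_1(t)=\operatorname{sech}t,\qquad\phi_2(t)=\sinh t+t\operatorname{sech}t,$$
with Wronskian 2. For a large integer $K$, put $M=K^2$, $L=30K$, and
$$t_j=j/K,\qquad y_j=\gamma(-L-t_j),\qquad z_j=\gamma(L-t_j),\qquad j=1,\dots,M .$$
We shift the writing interval to $[-L,L)$. Below, $c$ and $C$ denote positive constants independent of $K$.

*Independence of the responses.* Let $\sum_j(\alpha_j^2+\beta_j^2)=1$ and $H(t)=\sum_j\big[\alpha_j\phi_1(t-t_j)+\beta_j\phi_2(t-t_j)\big]$. We claim that
$$\|H\|_{L^2(-L,L)}\ge e^{-CK}.\tag{7}$$

Let $H_0$ be $H$ with the $\sinh$ terms removed. Its Fourier transform is
$$\pi\operatorname{sech}\frac{\pi\omega}2\,\Big[\hat\alpha(\omega)-\mathrm i\,k(\omega)\hat\beta(\omega)\Big],\qquad k(\omega)=\frac\pi2\tanh\frac{\pi\omega}2 .$$
Here $\hat\alpha=\sum_j\alpha_je^{-\mathrm i\omega j/K}$ and $\hat\beta=\sum_j\beta_je^{-\mathrm i\omega j/K}$ have period $2\pi K$.

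For $\omega\in[2\pi K,4\pi K]$ we have $k(\omega)\in[1,2]$ and $k(\omega-6\pi K)\in[-2,-1]$. The squared moduli of the bracket at these two points therefore sum to at least $c(|\hat\alpha|^2+|\hat\beta|^2)$. At both points the factor in front of the bracket is at least $e^{-2\pi^2K}$. Integrating over the period and using Plancherel's theorem gives $\|H_0\|_{L^2(\mathbb R)}\ge ce^{-20K}$.

The operator $\mathcal DH(t)=H(t+1)+H(t-1)-2\cosh(1)H(t)$ annihilates the $\sinh$ terms, so $\mathcal DH=\mathcal DH_0$. Its Fourier multiplier has modulus greater than 1, and the moduli of its coefficients sum to less than 6. Hence
$$ce^{-20K}\le\|\mathcal DH_0\|_{L^2(\mathbb R)}\le6\|H\|_{L^2(-L,L)}+6\|H_0\|_{L^2(|t|\ge L-2)} .$$
Since $0<t_j\le K$, the last term is at most $CK^3e^{-29K}$. This proves (7) for large $K$.

*Writing.* Linearize along $\gamma(t-t_j)$. The response at time $L$ to an input $v$ is
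$$\frac12\begin{pmatrix}\phi_2&-\phi_1\\ \dot\phi_2&-\dot\phi_1\end{pmatrix}\!(L-t_j)\ \int_{-L}^L\begin{pmatrix}\phi_1(t-t_j)\\ \phi_2(t-t_j)\end{pmatrix}v(t)\,dt .\tag{8}$$
The matrix factor has determinant $1/2$ and entries bounded by $e^{CK}$, so its inverse is bounded by $e^{CK}$. By (7), the inverse Gram matrix of the $2M$ functions $\phi_l(t-t_j)$ is also bounded by $e^{CK}$, as are the functions themselves on $[-L,L]$.

There is therefore a linear combination $v_\theta$ of these functions, linear in $\theta$, for which (8) equals $\theta_j$ for every $j$ and $\sup|v_\theta|\le e^{CK}|\theta|$.

By Gronwall's inequality, the true solution deviates from $\gamma(t-t_j)$ by at most $e^{CK}|\theta|$. The linearization error of the sine is quadratic in this deviation. A second application of Gronwall's inequality gives
$$|\Phi_{v_\theta}(y_j)-z_j-\theta_j|\le e^{CK}|\theta|^2 .$$
Thus (W) holds with $\rho=e^{-C_1K}$ for a suitable constant $C_1$.

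*Stretching.* Steer $z_j$ to the origin in unit time, choosing the angle $\vartheta(t)$ as a cubic polynomial and $u=\ddot\vartheta-\sin\vartheta$. The inverse transition map has Lipschitz constant at most $e$, so the image of $z_j+\Omega_\rho$ contains $\Omega_{\rho/e}$. Then apply $u=0$ for time $\sigma_0=1+\ln(4/\rho)$. Each $y_k$ is the image of $\gamma(-L-t_k-\sigma_0)\in\Omega_{\rho/e}$, so (S) holds.

The cycle has size $K^2$, and $2\tau+\sigma<C_2K$ for a constant $C_2$. Apply Lemma 4 with $K=\lfloor D/C_2\rfloor$. ∎

## Conclusion

The delay-independent order of the modified Smith predictor does not extend to general nonlinear plants. In the class (3), with convergence required for all inputs, the worst-case order for Lipschitz plants grows as $e^{naD}$, and a grid of model copies attains this rate. Among scalar Lipschitz plants with additive input and a nonlinearity that increases somewhere, the sinusoid is the only non-affine case with bounded order. The short delay elements of chain predictors can thus reduce the order from exponential to linear in $D$.

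The exact growth rates in the two examples remain open. The proofs use continuous dependence of the predictor state on the input, so they do not cover event-triggered resets.
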